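\documentclass[11pt,a4paper]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\e}{\varepsilon}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\cU}{\mathcal U}
\newcommand{\cR}{\mathcal R}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{\bf Two growth thresholds for time-varying control bounds in heat equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen, Wang and Yang proved a bang-bang property and the equivalence of optimal time and optimal target problems for the heat equation under a constraint $\|u(t)\|\le M(t)$, with $M$ bounded and a ball as target. We study bounds $M(t)=\exp\frac{a^2+o(1)}{4(T-t)}$, $a>0$. Let $L$ be the largest distance to the control region. If $a<L$, the equivalence persists where the optimal distance is positive, and optimizing sequences have a bang-bang limit. If $a\ge L$, both problems degenerate. Our main result is that the threshold $L_0$ for the target $\{0\}$ can be strictly larger than $L$. If the uncontrolled set is a convex body of minimal width $W$ inside the domain, then $L\le L_0\le W/2$, and $L_0=L$ exactly when $W=2L$. Thus the two thresholds differ for every triangle. For perturbations of a ball, $L_0$ equals $W/2$ to first order. The lower bound comes from heat kernels whose poles lie on a deformed imaginary sphere.
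\end{abstract}

\noindent{\bf Keywords:} Heat equation, time-varying control bound, bang-bang property, null controllability, analytic functional

\medskip
\noindent{\bf AMS subject classification:} 35K05, 49J20, 93B05

\section{Introduction}

Fix $T\in(0,\infty)$, a bounded connected open set $\Omega\subset\RR^N$ with smooth boundary, and a nonempty open set $\omega\subset\Omega$ with $\Omega\setminus\bar\omega\ne\emptyset$. We study the heat equation with a control that is switched on at a time $\tau\in[0,T)$:
\begin{equation}\label{sys}
\begin{cases}
\partial_ty-\Delta y=\chi_\omega\chi_{(\tau,T)}u&\text{in }\Omega\times(0,T),\\
y=0&\text{on }\partial\Omega\times(0,T),\\
y(0)=y_0&\text{in }\Omega.
\end{cases}
\end{equation}
Throughout, $y_0\in L^2(\Omega)\setminus\{0\}$. The solution is written $y(\cdot;\tau,u)$, and $y_T=e^{T\Delta}y_0$ is the uncontrolled final state.

The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to the real space $L^2(\Omega)$. We write $B(x,r)$ for open balls of $\RR^N$ and $S$ for its unit sphere. On $\CC^N$ the dot product is bilinear, $\zeta^2=\zeta\cdot\zeta$, and $|\zeta|$ is the Hermitian norm. Let $d(x)$ be the infimum of the lengths of polygonal paths in $\Omega$ from $\omega$ to $x$, and put
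\[
L=\sup_{x\in\Omega}d(x)\in(0,\infty).
\]

A \emph{bound} is a measurable function $M:(0,T)\to(0,\infty)$ that is integrable on $(0,t)$ for every $t<T$. Its admissible controls and reachable sets are
\begin{gather*}
\cU_M=\{u\in L^1(0,T;L^2(\Omega))\mid \|u(t)\|\le M(t)\text{ a.e.}\},\\
\cR(\tau)=\{y(T;\tau,u)\mid u\in\cU_M\}.
\end{gather*}
The sets $\cR(\tau)$ are convex and shrink as $\tau$ increases. The optimal time problem and the optimal target problem are
\begin{equation}\label{problems}
\tau(\e)=\sup\{\tau\in[0,T)\mid \|y\|\le\e\text{ for some }y\in\cR(\tau)\},
\qquad \e(\tau)=\inf_{y\in\cR(\tau)}\|y\|.
\end{equation}
A sequence $(\tau_n,u_n)$ is \emph{optimizing} if $u_n\in\cU_M$, $\|y(T;\tau_n,u_n)\|\le\e$ and $\tau_n\to\tau(\e)$. A control that attains the supremum is an \emph{optimal time control}.

For constant bounds, the bang-bang property and the equivalence of such problems are treated in \cite{W,WX}. Chen, Wang and Yang \cite{CWY} considered bounded functions $M$ and $\e>0$. They showed that the optimal time control satisfies $\|u^*(t)\|=M(t)$, and that the two maps in \eqref{problems} are mutually inverse. (For the second statement one must discard any initial interval on which $\e(\tau)=0$.) This suggests the following question.
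\begin{center}
\emph{How fast may $M$ grow near $T$, and is the answer the same for $\e=0$?}
\end{center}

We say that a bound $M$ has \emph{type} $a\in[0,\infty)$ if
\[
\lim_{t\uparrow T}4(T-t)\log^+M(t)=a^2 .
\]
Bounded functions have type $0$. The model of type $a$ is $M_a(t)=e^{a^2/(4(T-t))}$. Our first theorem answers the question for $\e>0$.

\begin{theorem}\label{thm1}
Let $M$ have type $a$. If $a=0$, assume that $\partial\omega$ has measure zero.
\begin{enumerate}
\item[\rm(i)] If $a\ge L$, then $\e(\tau)=0$ for all $\tau<T$, and $\tau(\e)=T$ for all $\e>0$.
\item[\rm(ii)] Let $a<L$. Put $D=\Omega$ if $M\in L^1(0,T)$, and $D=\{d>a\}$ otherwise. Set
\[
\e_*=\|\chi_Dy_T\|,\qquad \tau_0=\inf\{\tau\mid\e(\tau)>0\}.
\]
Then $\tau_0<T$, and $\tau\mapsto\e(\tau)$ is continuous and strictly increasing from $[\tau_0,T)$ onto $[\e(0),\e_*)$. On $(\e(0),\e_*)$ its inverse is $\e\mapsto\tau(\e)$.
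\item[\rm(iii)] Let $a<L$ and $\e\in(\e(0),\e_*)$. There is a function $u^*$ with
\[
\|u^*(t)\|=M(t)\quad\text{for a.e. }t\in(\tau(\e),T)
\]
to which the controls of every optimizing sequence converge in $L^1(\tau(\e),T';L^2(\Omega))$, for each $T'\in(\tau(\e),T)$. An optimal time control exists if and only if $M\in L^1(0,T)$, and it then equals $u^*$ on $(\tau(\e),T)$.
\end{enumerate}
\end{theorem}

We turn to $\e=0$. Call a bound \emph{instantly null controlling} if $0\in\cR(\tau)$ for every $y_0$ and every $\tau<T$, and define
\begin{equation}\label{L0}
L_0=\inf\{a>0\mid M_a\text{ is instantly null controlling}\}.
\end{equation}
This property is monotone in $M$ and depends only on $M$ near $T$. Hence it holds for all bounds of type larger than $L_0$ and for none of smaller type. Theorem \ref{thm1} gives $L_0\ge L$. Also $L_0<\infty$, because null controls on an interval of length $s$ cost at most $Ce^{C/s}$; see \eqref{obs}.

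One might expect that $L_0=L$. Our main result shows that this fails under a simple geometric condition.

\begin{theorem}\label{thm2}
Let $N\ge2$. Suppose that $d(x_0)=L$, that $\bar B(x_0,L)\subset\Omega$, and that $\partial B(x_0,L)\cap\bar\omega$ contains no pair of antipodal points. Then $L_0>L$. More precisely, there is $b>L$ such that, for every bound of type $a<b$ and every $y_0\ne0$,
\[
0\notin\cR(\tau)\quad\text{for all $\tau$ sufficiently close to $T$.}
\]
\end{theorem}

So, for $L\le a<b$, every ball about the origin can be reached from arbitrarily late starting times, but the origin cannot, for any nonzero initial state. The next theorem shows that the condition on antipodal points is sharp for convex uncontrolled sets, and it computes $L_0$ to first order near a ball. The minimal width of a compact set $Q$ is
\[
W=\min_{\theta\in S}\big(h_Q(\theta)+h_Q(-\theta)\big),\qquad h_Q(\xi)=\max_{x\in Q}\xi\cdot x .
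\]

\begin{theorem}\label{thm3}
Suppose that $Q=\Omega\setminus\omega$ is compact, so that $L$ is the radius of a largest ball in $Q$.
\begin{enumerate}
\item[\rm(i)] $L\le L_0\le W/2$.
\item[\rm(ii)] If $Q$ is convex, then $L_0=L$ if and only if $W=2L$.
\item[\rm(iii)] Let $N\ge2$, $\bar B(0,1)\subset\Omega$ and $g\in C(S;\RR)$. For $Q=\{r\theta\mid\theta\in S,\ 0\le r\le1+\sigma g(\theta)\}$,
\[
L_0=1+\sigma\min_{\theta\in S}\frac{g(\theta)+g(-\theta)}2+o(\sigma)\qquad\text{as }\sigma\downarrow0 .
\]
\end{enumerate}
\end{theorem}

The thresholds therefore agree when $Q$ is an interval, a ball or any centrally symmetric convex body, and they differ when $Q$ is a triangle. For the plane set $\{r\le1+\sigma\cos3\alpha\}$ in polar coordinates, with $\sigma$ small, we have $L=1-\sigma$ and $L_0=1+o(\sigma)$. We do not determine the exact value of $L_0$ for a triangle. The choice of $L^1$ rather than $L^\infty$ in $\cU_M$ does not affect Theorems \ref{thm2} and \ref{thm3}, since the null controls that we construct are bounded.

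The closest earlier results concern geometric constants in observability. Miller \cite{Mi} proved that the cost of null control in time $s$ is at least $e^{(L^2+o(1))/(4s)}$. Boulard, Hayat and Tr\'elat \cite{BHT} obtained the same barrier for integrated inequalities with a decaying weight on the state. In infinite time it is sharp in one-dimensional and radial configurations, by work of Ervedoza and Zuazua \cite{EZ}. The cost itself can be larger. Laurent and L\'eautaud \cite{LL} showed this with concentrating eigenfunctions. For boundary control of $(-L,L)$ the exact constant is about $0.6966\,L^2$ rather than $L^2/4$, by results of Dard\'e and Ervedoza and of Lissy (see the account in \cite{Gl}). These larger costs do not give $L_0>L$, because on $(T-s,T)$ the bound $M_a$ admits controls far larger than $e^{a^2/(4s)}$. Indeed, $L_0=L$ for an interval.

No adjoint solution with datum in $L^2(\Omega)$ decays fast enough on $\omega$ to prove Theorem \ref{thm2}; see Lemma \ref{lem-uc}. Our datum is an analytic functional. In each direction $\theta$ it behaves almost like a point source at the position $m(\theta)$, where $m$ is an \emph{arbitrary} continuous odd function. An actual point source gives only linear functions $m$. Heat kernels with an imaginary pole were used for lower bounds by Fern\'andez-Cara and Zuazua \cite{FZ1}, and holomorphic extensions of reachable states are studied in \cite{SW}. That an analytic functional in several variables need not have a smallest convex carrier is classical \cite{Ki,Ma}. To our knowledge, its effect on control thresholds has not been observed before.

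Sections 2, 3 and 4 contain the proofs of Theorems \ref{thm1}, \ref{thm2} and \ref{thm3}, in that order.

\section{Proof of Theorem \ref{thm1}}

We use two standard facts. First, $e^{s\Delta}$ is injective and its range consists of real analytic functions on $\Omega$. Hence
\begin{equation}\label{an}
\text{for $\eta\ne0$ and $s>0$, $e^{s\Delta}\eta$ vanishes on no nonempty open subset of $\Omega$.}
\end{equation}
Second, we have the Davies--Gaffney estimate \cite{Da}:
\begin{equation}\label{DG}
\|\chi_\omega e^{s\Delta}\eta\|\le e^{-r^2/(4s)}\|\eta\|\quad\text{if $\eta=0$ on $\{d<r\}$.}
\end{equation}
It follows from the energy inequality $\|e^{-\mu d}e^{s\Delta}\eta\|\le e^{\mu^2s}\|e^{-\mu d}\eta\|$ with $\mu=r/(2s)$.

We also need a converse. It comes from the classical passage to the wave equation and from Holmgren's theorem in the following form \cite[Theorem 8.6.8]{Ho}. Let $X_1\subset X_2$ be open convex sets such that every characteristic hyperplane of a constant coefficient operator that meets $X_2$ also meets $X_1$. Then a distribution solution in $X_2$ that vanishes in $X_1$ is zero.

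\begin{lemma}\label{lem-uc}
Let $r,\ell>0$ and $\eta\in L^2(\Omega)$. If $\int_0^\ell e^{r^2/(4s)}\|\chi_\omega e^{s\Delta}\eta\|\,ds<\infty$, then $\eta=0$ a.e. on $\{d<r\}$.
\end{lemma}

\begin{proof}
Let $w(t)=\cos(t\sqrt{-\Delta})\eta$. For $\mu>0$ the spectral theorem gives
\[
\int_0^\infty e^{-\mu t}w(t)\,dt=\mu\int_0^\infty e^{-\mu^2s}e^{s\Delta}\eta\,ds .
\]
Since $\mu^2s+r^2/(4s)\ge r\mu$, the $L^2(\omega)$ norm of this function is at most $C\mu e^{-r\mu}$ for $\mu\ge1$. For $f\in L^2(\Omega)$ and $0<r'<r$, put
\[
\Phi(\mu)=\int_0^{r'}e^{\mu(r'-t)}\langle w(t),\chi_\omega f\rangle\,dt .
\]
This is an entire function of exponential type, bounded for $\re\mu\le0$. Writing $\int_0^{r'}=\int_0^\infty-\int_{r'}^\infty$, we see that it is bounded on the positive real axis. By the Phragm\'en--Lindel\"of principle in the two remaining quadrants, $\Phi$ is bounded, hence constant. Letting $\mu\to-\infty$ gives $\Phi=0$. As $w$ is even, it follows that $w=0$ on $\omega\times(-r,r)$.

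Suppose that $w=0$ on $X_1=B(x_1,\delta)\times(-\rho,\rho)$. Let $[x_1,x_2]$ be a segment of length $l<\rho$ whose $\delta$-neighborhood lies in $\Omega$. The set
\[
X_2=\{(x+\lambda(x_2-x_1),t)\mid x\in B(x_1,\delta),\ 0\le\lambda\le1,\ |t|<\rho-\lambda l\}
\]
is open and convex. Characteristic hyperplanes of the wave operator are graphs of slope one over $\RR^N$. So one that contains the displayed point also contains a point $(x,t')$ with $|t'|\le|t|+\lambda l<\rho$. Hence $w=0$ on $X_2$, and in particular on $B(x_2,\delta)\times(l-\rho,\rho-l)$. We repeat this along polygonal paths of length less than $r$ that start in $\omega$. Since $w\in C(\RR;L^2(\Omega))$, we get $\eta=w(0)=0$ on $\{d<r\}$.
\end{proof}

Define $D$ as in Theorem \ref{thm1}(ii) for every type $a$, so that $D=\emptyset$ when $a\ge L$. Put
\[
J_\tau(\eta)=\int_\tau^TM(t)\|\chi_\omega e^{(T-t)\Delta}\eta\|\,dt,\qquad X=\{\eta\in L^2(\Omega)\mid J_\tau(\eta)<\infty\}.
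\]
The linear space $X$ does not depend on $\tau<T$. We regard $L^2(D)$ as a subspace of $L^2(\Omega)$.

\begin{lemma}\label{lem-X}
Under the assumptions of Theorem \ref{thm1}, the closure of $X$ is $L^2(D)$.
\end{lemma}

\begin{proof}
If $M\in L^1(0,T)$, then $X=L^2(\Omega)$. Suppose that $M\notin L^1(0,T)$. By \eqref{DG}, $X$ contains every $\eta$ that vanishes on $\{d<r\}$ for some $r>a$. Such functions are dense in $L^2(D)$.

Conversely, let $\eta\in X$. Since $e^{s\Delta}\eta\to\eta$ as $s\to0$ and $M$ is not integrable near $T$, we have $\chi_\omega\eta=0$. This settles the case $a=0$, because $\{d=0\}\subset\bar\omega$. If $a>0$, Lemma \ref{lem-uc} applies with every $r<a$, so $\eta=0$ on $\{d<a\}$. It remains to see that $\{d=a\}$ is a null set. If $d(x)>0$, then $\min_{\partial B(x,r)}d\le d(x)-r$ for small $r$. Thus the locally Lipschitz function $d$ satisfies $|\nabla d|\ge1$ a.e. on $\{d>0\}$. On the other hand, $\nabla d=0$ a.e. on each level set.
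\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
There are three steps.

\medskip
{\bf Step 1.} \emph{The limit of $\e(\tau)$ at $T$.} For every $\eta\in L^2(\Omega)$,
\begin{equation}\label{dual}
\inf_{y\in\cR(\tau)}\langle y,\eta\rangle=\langle y_T,\eta\rangle-J_\tau(\eta).
\end{equation}
Indeed, Duhamel's formula gives ``$\ge$''. For the converse, use controls of norm $\min\{M(t),n\}$ in the direction of $-\chi_\omega e^{(T-t)\Delta}\eta$, and let $n\to\infty$. In particular,
\begin{equation}\label{weak}
\e(\tau)\ge\langle y_T,\eta\rangle-J_\tau(\eta)\quad\text{if }\|\eta\|\le1 .
\end{equation}
If $\e(\tau)>0$, write the point of least norm in the closed convex set $\overline{\cR(\tau)}$ as $\e(\tau)\eta_\tau$, with $\|\eta_\tau\|=1$. This point minimizes $\langle\cdot,\eta_\tau\rangle$ over that set. So \eqref{dual} gives
\begin{equation}\label{strong}
\e(\tau)=\langle y_T,\eta_\tau\rangle-J_\tau(\eta_\tau).
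\end{equation}
Therefore $\eta_\tau\in X\subset L^2(D)$. In all cases we obtain $\e(\tau)\le\|\chi_Dy_T\|$, which proves (i). For $\eta\in X$ we have $J_\tau(\eta)\to0$ as $\tau\uparrow T$. Hence \eqref{weak} and Lemma \ref{lem-X} yield
\[
\lim_{\tau\uparrow T}\e(\tau)=\|\chi_Dy_T\| .
\]

{\bf Step 2.} \emph{Proof of} (ii). Now $D$ is open and nonempty. By \eqref{an}, $\e_*>0$, and so $\tau_0<T$. For $\tau<\tau'<T$ and $u\in\cU_M$,
\begin{equation}\label{lip}
\|y(T;\tau,u)-y(T;\tau',u)\|\le\int_\tau^{\tau'}M(t)\,dt .
\end{equation}
Thus the nondecreasing function $\e(\cdot)$ is continuous, and $\e(\tau_0)=\e(0)$. If $\tau_0<\tau<\tau'$, then \eqref{weak}, \eqref{strong} and \eqref{an} give
\[
\e(\tau')-\e(\tau)\ge\int_\tau^{\tau'}M(t)\|\chi_\omega e^{(T-t)\Delta}\eta_\tau\|\,dt>0 .
\]
Finally, let $\tau\in(\tau_0,T)$. The closed ball of radius $\e(\tau)$ can be reached from every starting time before $\tau$, and from none after $\tau$. Hence $\tau(\e(\tau))=\tau$.

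\medskip
{\bf Step 3.} \emph{Proof of} (iii). Let $\tau=\tau(\e)$, and put
\[
\varphi(t)=\chi_\omega e^{(T-t)\Delta}\eta_\tau,\qquad u^*(t)=-M(t)\frac{\varphi(t)}{\|\varphi(t)\|}.
\]
By \eqref{an}, $\|\varphi\|$ has a positive minimum on each interval $[\tau,T']$ with $T'<T$. For $u\in\cU_M$ we have $\|u-u^*\|^2\le2M^2+2M\langle u,\varphi\rangle/\|\varphi\|$. Together with \eqref{strong}, this gives
\[
\int_\tau^T\frac{\|\varphi\|}{2M}\|u-u^*\|^2dt\le\int_\tau^T\big(M\|\varphi\|+\langle u,\varphi\rangle\big)dt=\langle y(T;\tau,u),\eta_\tau\rangle-\e .
\]
By the Cauchy--Schwarz inequality,
\[
\Big(\int_\tau^{T'}\|u-u^*\|\,dt\Big)^2\le\big(\|y(T;\tau,u)\|-\e\big)\int_\tau^{T'}\frac{2M}{\|\varphi\|}\,dt .
\]
Along an optimizing sequence the right side tends to zero, by \eqref{lip}.

If $M\in L^1(0,T)$, the convergence extends to $L^1(\tau,T;L^2(\Omega))$, because $\|u_n-u^*\|\le2M$. Then $u^*$ is optimal. Conversely, an optimal control $u$ gives a constant optimizing sequence. So $u=u^*$ on $(\tau,T)$, and $M=\|u\|$ is integrable there.
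\end{proof}

\section{Proof of Theorem \ref{thm2}}

In this section $N\ge2$. The first lemma constructs the analytic functionals.

\begin{lemma}\label{lem-sphere}
Let $m\in C(S;\RR)$ be odd, and let $\gamma>0$. There are a polynomial map $z:\CC^N\to\CC^N$ and a constant $C_0\ge\max_S|z|$ with the following property. For each polynomial $P$ there is a constant $C_P$ such that
\begin{equation}\label{carrier}
\Big|\int_Sf(z(\nu))P(\nu)\,d\nu\Big|\le C_P\sup\big\{|f(\zeta)|\ \big|\ |\zeta|\le C_0,\ \theta\cdot\re\zeta\le m(\theta)+\gamma\big\}
\end{equation}
for every $\theta\in S$ and every entire function $f$ on $\CC^N$.
\end{lemma}

\begin{proof}
Taking the odd part of a polynomial approximation, choose a real odd polynomial $p$ with $|p-m|\le\gamma/2$ on $S$. With $A>0$ to be fixed below, set
\[
z(\nu)=\big(p(\nu)+iA\big)\nu,\qquad C_0=\max\{|z(\nu)|\mid\nu\in\CC^N,\ |\nu|\le2\}.
\]
Fix $\theta\in S$. For $\theta'\in S\cap\theta^\perp$ let $\nu(\beta)=\theta\cos\beta+\theta'\sin\beta$. The integral in \eqref{carrier} equals
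\[
\int_{S\cap\theta^\perp}\int_0^\pi f\big(z(\nu(\beta))\big)P(\nu(\beta))\sin^{N-2}\beta\,d\beta\,d\theta',
\]
where $d\theta'$ is counting measure if $N=2$. The integrand is entire in $\beta$. So we may replace $[0,\pi]$ by the arc
\[
\Gamma:\quad\beta=\alpha-i\sin\alpha,\qquad0\le\alpha\le\pi .
\]
On $\Gamma$ we have $|\nu(\beta)|^2=\cosh(2\sin\alpha)<4$, and hence $|z(\nu(\beta))|\le C_0$. Moreover,
\[
\theta\cdot z(\nu(\beta))=q(\beta)+iA\cos\beta,\qquad q(\beta)=p(\nu(\beta))\cos\beta .
\]
Because $p$ is odd, $q(0)=q(\pi)=p(\theta)$. The derivative of $q$ is bounded on $\Gamma$, uniformly in $\theta$ and $\theta'$, and $\min\{\alpha,\pi-\alpha\}\le\frac\pi2\sin\alpha$. Therefore $|q(\beta)-p(\theta)|\le C_1\sin\alpha$ on $\Gamma$, where $C_1>0$ depends only on $p$. Also
\[
\re(i\cos\beta)=-\sin\alpha\,\sinh(\sin\alpha)\le-\sin^2\alpha .
\]
Choose $A=C_1^2/(2\gamma)$. Then on $\Gamma$,
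\[
\theta\cdot\re z(\nu(\beta))\le p(\theta)+C_1\sin\alpha-A\sin^2\alpha\le p(\theta)+\frac{C_1^2}{4A}\le m(\theta)+\gamma .
\]
The factor $P(\nu(\beta))\sin^{N-2}\beta$ is bounded on $\Gamma$, uniformly in $\theta$ and $\theta'$. This proves \eqref{carrier}.
\end{proof}

The next lemma concerns a nearly round set whose chords through one point all have length $2R$. To first order, such a set obstructs null control as much as a ball of radius $R$ does.

\begin{lemma}\label{lem-obstruct}
Let $m\in C(S;\RR)$ be odd, and let $\gamma>0$. There is $\sigma_0>0$, depending only on $m$ and $\gamma$, with the following property. Suppose that $0<\sigma<\sigma_0$, $R>0$ and
\begin{equation}\label{E}
E=\{x_0+r\theta\mid\theta\in S,\ 0\le r\le R(1+\sigma m(\theta))\}\subset\Omega\setminus\omega .
\end{equation}
Put $b=R(1-3\gamma\sigma)$. If $M$ has type $a<b$ and $y_0\ne0$, then $0\notin\cR(\tau)$ for all $\tau$ close to $T$. In particular, $L_0\ge b$.
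\end{lemma}

\begin{proof}
Take $z$ and $C_0$ from Lemma \ref{lem-sphere}. Choose $\sigma_0$ so that, for $0<\sigma<\sigma_0$,
\begin{equation}\label{small}
\sigma\max|m|\le\tfrac12,\qquad\sigma(C_0+\gamma)<\tfrac15,\qquad(1-2\gamma\sigma)^2-C_0^2\sigma^2\ge(1-3\gamma\sigma)^2 .
\end{equation}
We may take $x_0=0$. Suppose that the conclusion fails. Since the reachable sets are nested, $0\in\cR(\tau)$ for every $\tau<T$.

\medskip
{\bf Step 1.} \emph{A holomorphic extension of $y_T$.} Given $\tau$, choose $u\in\cU_M$ with $y(T;\tau,u)=0$. Let $v(t)=y(t;\tau,u)-e^{t\Delta}y_0$. Then
\begin{equation}\label{v}
v(\tau)=0,\qquad v(T)=-y_T,\qquad\|v(t)\|\le\int_\tau^t\|u(t')\|\,dt' .
\end{equation}
Fix $\kappa\in C_c^\infty(\Omega)$ equal to $1$ near $E$. Put
\[
G_s(\zeta)=(4\pi s)^{-N/2}e^{-\zeta^2/(4s)},\qquad\mathcal B=\{\zeta\in\CC^N\mid|\zeta|<R/5\}.
\]
If $x\in\Omega\setminus E$ and $\zeta\in\mathcal B$, then $|x|\ge R/2$, and so
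\[
\re\big((x-\zeta)^2\big)=|x-\re\zeta|^2-|\im\zeta|^2\ge R^2/20 .
\]
For such $x$ and $\zeta$, the functions $G_s(x-\zeta)$ and $\nabla G_s(x-\zeta)$ are bounded uniformly in $s>0$. Hence
\begin{equation}\label{Y}
\begin{split}
Y(\zeta)=-\int_\tau^T\!\!\int_{\Omega\setminus E}\Big[&(\kappa\chi_\omega u+v\Delta\kappa)\,G_{T-t}(x-\zeta)\\
&+2v\,\nabla\kappa\cdot\nabla G_{T-t}(x-\zeta)\Big]\,dx\,dt
\end{split}
\end{equation}
is holomorphic in $\mathcal B$.

For real $\zeta\in\mathcal B$ and $h>0$, test the equation for $v$ with $\kappa(x)G_{T-t+h}(x-\zeta)$. The functions $\chi_\omega$, $\nabla\kappa$ and $\Delta\kappa$ vanish on $E$. So $(G_h*(\kappa y_T))(\zeta)$ equals the right side of \eqref{Y} with $T-t+h$ in place of $T-t$. Letting $h\downarrow0$, we find that $Y=y_T$ on $\mathcal B\cap\RR^N$. Consequently $Y$ does not depend on $\tau$ or $u$. By \eqref{an}, $Y\not\equiv0$.

\medskip
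{\bf Step 2.} \emph{A functional that does not annihilate $Y$.} For $\xi\in\RR^N$ with $|\xi|<R\sigma\gamma$, put
\[
Z(\nu)=\xi+R\sigma z(\nu).
\]
By \eqref{small}, $Z(S)\subset\mathcal B$. Fix $\nu_0\in S$. A nonzero holomorphic function on $\mathcal B$ cannot vanish on a translate of an open ball of $\RR^N$. So we can choose $\xi$ with $Y(Z(\nu_0))\ne0$. Since polynomials are dense in $C(S)$, there is a polynomial $P$ such that
\[
I=\int_SY(Z(\nu))P(\nu)\,d\nu\ne0 .
\]
None of $\xi$, $P$ and $I$ depends on $\tau$.

\medskip
{\bf Step 3.} \emph{The associated heat solution.} Define
\[
\phi(x,s)=\int_SG_s(x-Z(\nu))P(\nu)\,d\nu .
\]
Let $x\in\Omega\setminus E$ and $\theta=x/|x|$, so that $|x|>R(1+\sigma m(\theta))$. If $|\zeta|\le C_0$ and $\theta\cdot\re\zeta\le m(\theta)+\gamma$, then
\[
|x-\xi-R\sigma\re\zeta|\ge|x|-|\xi|-R\sigma\,\theta\cdot\re\zeta\ge R(1-2\gamma\sigma).
\]
By \eqref{small}, it follows that
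\[
\re\big((x-\xi-R\sigma\zeta)^2\big)\ge R^2(1-2\gamma\sigma)^2-R^2C_0^2\sigma^2\ge b^2 .
\]
Apply \eqref{carrier} with this $\theta$ to $f(\zeta)=G_s(x-\xi-R\sigma\zeta)$ and to its first derivatives in $x$. We obtain
\begin{equation}\label{decay}
|\phi(x,s)|+|\nabla\phi(x,s)|\le Cs^{-N/2-1}e^{-b^2/(4s)},\qquad x\in\Omega\setminus E,\quad0<s\le T .
\end{equation}

Choose $a'\in(a,b)$. For $\tau$ close to $T$ we have $M\le M_{a'}$ on $(\tau,T)$. Since $M_{a'}$ is increasing, \eqref{v} gives $\|u(t)\|+\|v(t)\|\le(1+T)M_{a'}(t)$ there. Insert \eqref{Y} into the definition of $I$. By Fubini's theorem and \eqref{decay},
\[
|I|\le C\int_0^{T-\tau}s^{-N/2-1}e^{-(b^2-a'^2)/(4s)}\,ds,
\]
with $C$ independent of $\tau$. Letting $\tau\uparrow T$ gives $I=0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
Take $x_0=0$. Since $d(0)=L$ and $B(0,L)\subset\Omega$, this open ball does not meet $\bar\omega$. For $\delta>0$ the set
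\[
\Theta_\delta=\{x/|x|\mid x\in\bar\omega,\ |x|\le L+\delta\}
\]
is compact and nonempty. As $\delta\downarrow0$, these sets decrease to $\{\theta\in S\mid L\theta\in\bar\omega\}$, which contains no antipodal pair. So we can fix $\delta$ such that $\Theta_\delta\cap(-\Theta_\delta)=\emptyset$ and $\bar B(0,L+\delta)\subset\Omega$. The function
\[
m(\theta)=\frac{\dist(\theta,\Theta_\delta)-\dist(\theta,-\Theta_\delta)}{\dist(\theta,\Theta_\delta)+\dist(\theta,-\Theta_\delta)}
\]
is continuous and odd. It satisfies $|m|\le1$ on $S$ and $m=-1$ on $\Theta_\delta$.

Let $\gamma=1/6$ and $R=L(1+\sigma)$, where $0<\sigma<\min\{\sigma_0,1\}$ and $L(1+\sigma)^2\le L+\delta$. The set $E$ in \eqref{E} lies in $\bar B(0,L+\delta)$. In the directions of $\Theta_\delta$ its radius is $L(1-\sigma^2)<L$. Hence $E\subset\Omega\setminus\bar\omega$. Lemma \ref{lem-obstruct} now applies, with
\[
b=L(1+\sigma)(1-\sigma/2)>L.\qedhere
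\]
\end{proof}

\section{Proof of Theorem \ref{thm3}}

The $L^1$ observability inequality of \cite[Section 3]{FZ2}, with zero potential, gives a constant $C=C(\Omega,\omega,T)$ such that
\begin{equation}\label{obs}
\|e^{s\Delta}\eta\|\le Ce^{C/s}\int_0^s\|\chi_\omega e^{s'\Delta}\eta\|\,ds',\qquad0<s\le T,\quad\eta\in L^2(\Omega).
\end{equation}
We combine it with a uniqueness lemma for solutions that need not have an initial value.

\begin{lemma}\label{lem-width}
Let $Q=\Omega\setminus\omega$ be compact, $a>W/2$ and $\ell>0$. Let $\psi:(0,\infty)\to L^2(\Omega)$ satisfy $\psi(s+h)=e^{h\Delta}\psi(s)$ for all $s,h>0$. If
\begin{equation}\label{psi}
\|\psi(s)\|\le Ce^{C/s}\ \text{ on }(0,\ell],\qquad\int_0^\ell e^{a^2/(4s)}\|\chi_\omega\psi(s)\|\,ds<\infty,
\end{equation}
then $\psi=0$.
\end{lemma}

\begin{proof}
Choose $\kappa\in C_c^\infty(\Omega)$ equal to $1$ near $Q$, and let $H=h_{\operatorname{supp}\kappa}$. We take the support so close to $Q$ that $H(\theta)+H(-\theta)<2a$ for all $\theta$ in a nonempty open subset $S'$ of $S$. For $\xi\in\CC^N$ put
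\begin{align*}
U(\xi,s)&=\int_\Omega\kappa(x)\psi(x,s)e^{\xi\cdot x}\,dx,\\
f(\xi,s)&=\int_\Omega(\Delta\kappa+2\xi\cdot\nabla\kappa)(x)\,\psi(x,s)e^{\xi\cdot x}\,dx .
\end{align*}
Then $\partial_sU=\xi^2U+f$. The derivatives of $\kappa$ are supported in $\omega$, so
\begin{equation}\label{f}
|f(\xi,s)|\le C(1+|\xi|)e^{H(\re\xi)}\|\chi_\omega\psi(s)\| .
\end{equation}
It follows that
\begin{equation}\label{F}
F(\xi)=e^{-s\xi^2}U(\xi,s)-\int_0^se^{-s'\xi^2}f(\xi,s')\,ds'
\end{equation}
is entire and independent of $s\in(0,\ell]$.

For large $|\xi|$, take $s=1/|\xi|$. Then \eqref{psi} and \eqref{f} show that $F$ has exponential type. For real $\xi$, take $s=\ell$ and use $s'|\xi|^2+a^2/(4s')\ge a|\xi|$. This gives
\[
|F(\xi)|\le C(1+|\xi|)e^{H(\xi)-a|\xi|},\qquad\xi\in\RR^N .
\]
For $\theta\in S'$, the function $\lambda\mapsto F(\lambda\theta)F(-\lambda\theta)$ therefore has exponential type and decays exponentially on $\RR$. Its Fourier transform is real analytic, and it has compact support by the Paley--Wiener theorem. So the function is zero. Thus $F(\xi)F(-\xi)$ vanishes on an open cone of $\RR^N$, and hence $F\equiv0$.

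Now \eqref{f} and \eqref{F} give
\[
|U(ik,s)|\le C(1+|k|)\int_0^s\|\chi_\omega\psi(s')\|\,ds',\qquad k\in\RR^N .
\]
So $\kappa\psi(s)\to0$ in the sense of distributions as $s\downarrow0$, with supports in a fixed compact subset of $\Omega$. By \eqref{psi}, there are $s_n\downarrow0$ with $\chi_\omega\psi(s_n)\to0$, and then $(1-\kappa)\psi(s_n)\to0$ in $L^2(\Omega)$. Hence $\langle\psi(s_n),e_j\rangle\to0$ for each Dirichlet eigenfunction $e_j$. If $-\Delta e_j=\lambda_je_j$, then $e^{\lambda_js}\langle\psi(s),e_j\rangle$ is constant in $s$. All these constants vanish, and so $\psi=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
We take the three statements in turn.

\medskip
{\bf Step 1.} \emph{Proof of} (i). We already know that $L\le L_0$. Let $a>W/2$, fix $y_0$ and $\tau<T$, and put $\ell=T-\tau$. Let $\cR_n$ be the reachable set from time $\tau$ for the bound $\min\{M_a,n\}$. It is convex and weakly compact, being a continuous affine image of a closed bounded convex subset of $L^2(0,T;L^2(\Omega))$. We claim that $0\in\cR_n$ for some $n$.

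Otherwise, strict separation and \eqref{dual} provide $\eta_n\in L^2(\Omega)$ with
\[
\int_0^\ell\min\{e^{a^2/(4s)},n\}\,\|\chi_\omega e^{s\Delta}\eta_n\|\,ds<\langle y_T,\eta_n\rangle=1 .
\]
By \eqref{obs}, $\|e^{s\Delta}\eta_n\|\le Ce^{C/s}$ on $(0,\ell]$. The operators $e^{h\Delta}$, $h>0$, are compact. So, along a diagonal subsequence, $e^{s\Delta}\eta_n$ converges in $L^2(\Omega)$ for every $s>0$. The limit satisfies $\psi(s+h)=e^{h\Delta}\psi(s)$ and, by Fatou's lemma, \eqref{psi}. Lemma \ref{lem-width} gives $\psi=0$. But $\langle y_0,\psi(T)\rangle=\lim\langle y_T,\eta_n\rangle=1$. This contradiction proves the claim, and hence $L_0\le W/2$.

\medskip
{\bf Step 2.} \emph{Proof of} (ii). If $W=2L$, then $L_0=L$ by (i). Otherwise $W>2L$, which forces $N\ge2$. Choose a largest ball $\bar B(x_0,L)\subset Q$; then $d(x_0)=L$. Every point of $\partial B(x_0,L)\cap\bar\omega$ lies on $\partial Q$, and a supporting hyperplane of $Q$ at such a point is tangent to the ball. Two antipodal points of this kind would place $Q$ in a slab of width $2L$, which is impossible. Theorem \ref{thm2} now gives $L_0>L$.

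\medskip
{\bf Step 3.} \emph{Proof of} (iii). Put
\[
m(\theta)=\frac{g(\theta)-g(-\theta)}2,\qquad g_*=\min_{\theta\in S}\frac{g(\theta)+g(-\theta)}2,
\]
so that $g\ge g_*+m$. Given $\gamma>0$, take $R=1+\sigma(g_*-\gamma)$. For small $\sigma$,
\[
R(1+\sigma m)=1+\sigma(g_*+m-\gamma)+O(\sigma^2)\le1+\sigma g\quad\text{on }S .
\]
Thus \eqref{E} holds with $x_0=0$. The constant $\sigma_0$ in Lemma \ref{lem-obstruct} does not depend on $\omega$ or $R$. So, for small $\sigma$,
\[
L_0\ge R(1-3\gamma\sigma)=1+\sigma(g_*-4\gamma)+O(\sigma^2).
\]
As $\gamma$ is arbitrary, $L_0\ge1+\sigma g_*+o(\sigma)$.

For the opposite inequality, fix $\theta\in S$. Then
\[
h_Q(\theta)=\max_{\theta'\in S}\,(1+\sigma g(\theta'))\,\theta\cdot\theta',
\]
and the maximizers tend to $\theta$ as $\sigma\downarrow0$. Hence $h_Q(\theta)\le1+\sigma g(\theta)+o(\sigma)$. Apply this to $\pm\theta$, where $\theta$ attains the minimum $g_*$. By (i),
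\[
L_0\le W/2\le1+\sigma g_*+o(\sigma).\qedhere
\]
\end{proof}

\end{document}
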